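# Which Long-Run Illusory Correlations Can Experience Sampling Produce?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who returns more often to alternatives she thinks well of develops correlated beliefs about independent attributes. With two attributes, the sign of the long-run correlation depends on whether they are substitutes or complements in the logarithm of the sampling probability. This paper determines what such conditions imply for any number $N$ of attributes. Each pattern of substitutes and complements confines the stationary correlation matrix to an explicit cone. When observations have log-concave densities, every correlation matrix in the interior of that cone is produced by some smooth increasing rule with that pattern. In particular, even if all pairs are complements, all correlations can be positive, and the sharp bound on their average is $(N-2)/(N-1)$. For Kendall's rank correlation, this complete reversal is possible exactly when $N\ge5$.

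**Keywords:** Experience Sampling; Illusory Correlation; Halo Effect; Total Positivity; Negative Dependence.

## Introduction

Illusory correlations are usually attributed to the way people process evidence (e.g. Hamilton & Gifford, 1976). Denrell and Le Mens (2008) showed that they can also result from the way people collect it. In their model, a learner samples an alternative with a probability $Q$ that increases with her beliefs about its attributes. With two attributes, long-run beliefs are positively correlated if the cross derivative of $\ln Q$ is negative, and negatively correlated if it is positive. We call the attributes *substitutes* in the first case and *complements* in the second. Denrell and Le Mens extended the result for substitutes to any number of attributes and left the case of complements open. They later related the mechanism to the halo effect (Denrell & Le Mens, 2011).

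The same asymmetry runs through the theory of dependence. Substitutes lead to totally positive densities, whose correlations are nonnegative (Fortuin, Kasteleyn & Ginibre, 1971; Karlin & Rinott, 1980a). Complements lead to the negative lattice condition, which is not preserved when a variable is integrated out. Researchers have therefore replaced it with other hypotheses (Karlin & Rinott, 1980b; Pemantle, 2000; Gandolfi, 2018). Pemantle (2012) remarks that the condition itself "does not imply negative association, or seemingly anything of value." We ask exactly what it does imply about correlations.

Consider a diner who is learning about the food, service and decor of restaurants. Suppose these qualities are independent, and that every two of them are complements in her decision to return. The two-attribute theory suggests that she will come to see trade-offs everywhere. We show that she may instead see a halo: all three correlations between her beliefs can be close to $1/2$. They cannot all exceed $1/2$.

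The reason is that a correlation matrix is a sum of contributions from factors, and the sampling rule restricts only the signs within each factor. Complementarity rules out a factor that raises all three beliefs. It permits a factor that raises two of them, and three such factors together look like a halo.

Our main result identifies the permitted factors for every pattern of substitutes and complements, and constructs rules showing that the resulting description is sharp. We then work out the two pure patterns and, last, consider rank correlations. The proof that the restrictions hold uses the iterated folding of Gandolfi (2018), who applied that method to positive and negative association. To our knowledge, the description of the attainable matrices and the matching constructions are new.

## Model

We use the model of Denrell and Le Mens (2008), with $N\ge2$ attributes.

1. If the learner samples in period $t$, she observes a vector $x_t$. Observations are independent across attributes and periods. Those of attribute $i$ have a density $f_i$ with finite variance.
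2. After sampling, her beliefs become $\hat x_t=(1-b)\hat x_{t-1}+bx_t$, where $0<b<1$. Otherwise they stay as they were.
3. She samples in period $t+1$ with probability $Q(\hat x_t)$. The *rule* $Q:\mathbb R^N\to(0,1]$ is measurable and nondecreasing in each argument.

## The Stationary Density of Beliefs

Let $g_i$ be the density of $\sum_{k\ge0}b(1-b)^k\xi_k$, where the $\xi_k$ are independent draws from $f_i$. The stationary belief vector $\hat X$ has density

$$h(x)\propto\frac{g_1(x_1)\cdots g_N(x_N)}{Q(x)}\tag{1}$$

(Denrell & Le Mens, 2007, 2008). Indeed, the mass updated in one period, $Qh$, is proportional to $g_1\cdots g_N$, and updating preserves this product.

We consider rules for which (1) defines a distribution with finite second moments. This includes every rule bounded away from zero. All correlations below are those of $\hat X$.

## Which Correlation Matrices Can Emerge?

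For a function $F$, let $\Delta_{ij}F$ denote any of the mixed differences

$$F(x_i',x_j')-F(x_i',x_j)-F(x_i,x_j')+F(x_i,x_j),\qquad x_i<x_i',\quad x_j<x_j',$$

with the other arguments held fixed. A *pattern* $\Gamma$ gives each pair of attributes one of the four labels in the table. A rule *conforms* to $\Gamma$ if it meets the conditions in the second column everywhere.

| Label of $\{i,j\}$ | Condition on the rule | The pair *agrees* with signs $s_i,s_j\in\{\pm1\}$ |
|---|---|---|
| substitutes | $\Delta_{ij}\ln Q\le0$ | if $s_i=s_j$ |
| complements | $\Delta_{ij}\ln Q\ge0$ | if $s_i\ne s_j$ |
| separable | $\Delta_{ij}\ln Q=0$ | never |
| unrestricted | none | always |

The labels refer to $\ln Q$, as do the conditions in Proposition 1 of Denrell and Le Mens (2008), rather than to an underlying utility. We assume that the non-separable pairs form a connected graph on the $N$ attributes. Otherwise $Q$ factorizes, and the beliefs split into independent groups that can be treated separately.

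We call a conforming rule *regular* if it is smooth, is bounded away from 0 and 1, has positive first derivatives, and has $\partial^2\ln Q/\partial x_i\partial x_j\ne0$ everywhere for each pair of substitutes or complements. Such a rule is a logistic choice rule $1/(1+e^{-u})$ for a smooth increasing utility $u$.

### A General Characterization

A sign vector $s\in\{\pm1\}^S$ on a nonempty set $S$ of attributes is *linked* if the pairs that agree with it form a connected graph on $S$. A vector $v\in\mathbb R^N$ is an *admissible factor* if there is a linked $s\in\{\pm1\}^N$ with $s_iv_i\ge0$ for all $i$. Define

$$\mathcal C_\Gamma=\Big\{\sum_{l=1}^m v_lv_l^{\top}:\ m\ge1,\ v_1,\dots,v_m\text{ admissible}\Big\}.$$

This convex cone has three properties that we use throughout.

- It is closed, since its matrices of trace one form the convex hull of a compact set. It is also preserved by $C\mapsto DCD$ for nonnegative diagonal $D$.
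- A linked vector on $S$, padded with zeros, is admissible. To see this, add the remaining attributes one at a time along non-separable pairs, choosing each new sign so that the pair agrees.
- It has nonempty interior in the space of symmetric matrices. The admissible factors include an open orthant, and no nonzero quadratic form vanishes on an open set.

**Proposition 1** *Fix $N$, $b$, the densities $f_i$ and a pattern $\Gamma$.*

*i) For every conforming rule, the correlation matrix of $\hat X$ lies in $\mathcal C_\Gamma$.*

*ii) If the $f_i$ are log-concave, every correlation matrix in the interior of $\mathcal C_\Gamma$ is the correlation matrix of $\hat X$ for some regular conforming rule.*

Normal and uniform densities are log-concave. For such observations, the closure of the attainable set is therefore exactly the set of correlation matrices in $\mathcal C_\Gamma$, whatever the value of $b$.

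**Proof.** The five Claims used here are proved in the Appendix.

i) Let $X,X'$ be independent copies of $\hat X$, and let $D$ be the diagonal matrix with entries $|X_i-X_i'|$. Let $\mu$ be the conditional law of $\sigma=\operatorname{sgn}(X-X')$ given the coordinatewise minimum and maximum of $X$ and $X'$. Writing $M(\mu)=\sum_\sigma\mu(\sigma)\sigma\sigma^\top$, we have

$$\operatorname{Cov}(\hat X)=\tfrac12E\big[(X-X')(X-X')^\top\big]=\tfrac12E\big[D\,M(\mu)\,D\big].$$

By Claims 1 and 2, $M(\mu)\in\mathcal C_\Gamma$ almost surely. The cone is closed, convex and preserved by diagonal scaling, so it contains both the covariance matrix and the correlation matrix.

ii) Let $R$ be a correlation matrix in the interior of $\mathcal C_\Gamma$. We measure distances between matrices in the Frobenius norm.

The admissible factors with no zero coordinate generate a convex cone whose closure is $\mathcal C_\Gamma$. This smaller cone therefore has the same interior. Choose a simplex in it whose interior contains a closed ball $B$ with center $R$ and radius $\varepsilon>0$. Decomposing the vertices and using barycentric coordinates, we can write every $C\in B$ as

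$$C=\sum_{l=1}^m\lambda_l(C)\,y_ly_l^\top .$$

Here the $y_l$ are fixed admissible factors with no zero coordinate, and the $\lambda_l$ are positive and continuous. By rescaling $y_l$ and $\lambda_l$, we may assume that $|y_{l,i}|$ is strictly increasing in $l$ for each $i$.

For small $\delta>0$, place probability $\delta\lambda_l(C)$ at $y_l$ and the remaining probability at $y_0=0$. This distribution has covariance $\delta C-\delta^2ww^\top$, where $w=\sum_l\lambda_l(C)y_l$ is bounded on $B$. Fix $\delta$ so that, throughout $B$, all these probabilities are positive and the covariance is within $\delta\varepsilon/3$ of $\delta C$.

Claim 3 replaces these distributions by positive distributions on a finite grid that fit $\Gamma$ and depend continuously on $C$. Claim 5 then replaces those by stationary distributions of regular conforming rules $Q_C$, up to a fixed rescaling of the axes. Each step can be made to change the covariance by at most $\delta\varepsilon/3$, uniformly on $B$. Thus there is a fixed positive diagonal matrix $D_0$ such that

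$$\Phi(C)=\delta^{-1}D_0\operatorname{Cov}_{Q_C}(\hat X)\,D_0$$

is continuous and satisfies $\|\Phi(C)-C\|\le\varepsilon$ on $B$.

The map $C\mapsto R+C-\Phi(C)$ sends $B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(C)=R$. The rule $Q_C$ has correlation matrix $R$. ■

Part i) uses neither the monotonicity of $Q$ nor the form of the $g_i$. It thus applies to any positive density with finite second moments whose reciprocal meets the conditions in the table.

### When All Pairs Are Substitutes

Here only the two constant sign vectors are linked. The cone consists of the sums of matrices $vv^\top$ with $v\ge0$, which are called *completely positive*. Denrell and Le Mens (2008) showed that substitutes produce positive correlations. From five attributes on, they impose further restrictions.

**Proposition 2** *Suppose all pairs are substitutes.*

*i) If $N\le4$ and the $f_i$ are log-concave, every positive definite correlation matrix with positive entries is attained by a regular rule.*

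*ii) If $N\ge5$, then for all $f_i$ and all conforming rules, the correlations among any five attributes satisfy*

$$(\rho_{12}+\rho_{23}+\rho_{34}+\rho_{45}+\rho_{51})-(\rho_{13}+\rho_{24}+\rho_{35}+\rho_{41}+\rho_{52})\le\tfrac52 .\tag{2}$$

**Proof.** i) Every positive semidefinite matrix of order at most four with nonnegative entries is completely positive (Maxfield & Minc, 1962). The matrices in question are therefore interior points, and Proposition 1 ii) applies.

ii) We use Horn's quadratic form (see Hall & Newman, 1963). With indices taken modulo 5, it is

$$\sum_i v_i^2-2\sum_i v_iv_{i+1}+2\sum_i v_iv_{i+2}=(v_1-v_2+v_3+v_4-v_5)^2+4v_2v_4+4v_3(v_5-v_4).$$

It is nonnegative for $v\ge0$, since by cyclic symmetry we may assume $v_5\ge v_4$. Summing over the factors given by Proposition 1 i) yields (2). ■

For example, set the first five correlations in (2) to $0.6$ and the other five to $0.05$. The resulting matrix is positive definite and has positive entries, but substitutes cannot produce it.

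### When All Pairs Are Complements

Now every nonconstant sign vector is linked, since its agreeing pairs form a complete bipartite graph. A factor is therefore admissible unless its coordinates are all positive or all negative.

Say that $R$ *needs a general factor* if every representation $R=\sum_lv_lv_l^\top$ includes a vector with no zero coordinate.

**Proposition 3** *Suppose all pairs are complements.*

*i) A correlation matrix lies outside $\mathcal C_\Gamma$ if and only if all its entries are positive and it needs a general factor.*

*ii) For all $f_i$ and all conforming rules, the average of the pairwise correlations is at most $(N-2)/(N-1)$.*

*iii) If the $f_i$ are log-concave, regular rules attain every positive definite correlation matrix with at least one negative entry. They also attain the matrix with all pairwise correlations equal to $\rho$, whenever*

$$-\frac1{N-1}<\rho<\frac{N-2}{N-1}.$$

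**Proof.** i) Let $\mathcal F$ be the cone generated by the matrices $vv^\top$ for which $v$ has a zero coordinate. It is closed, for the same reason as $\mathcal C_\Gamma$, and $\mathcal F\subseteq\mathcal C_\Gamma$. A correlation matrix $R$ needs a general factor exactly when $R\notin\mathcal F$.

If $a$ is column $j$ of $R$, the Schur complement $R-aa^\top$ is positive semidefinite and has a zero $j$th row. Hence

$$R-aa^\top\in\mathcal F.\tag{3}$$

If some $\rho_{ij}\le0$, then $a$ is admissible and $R\in\mathcal C_\Gamma$. Together with $\mathcal F\subseteq\mathcal C_\Gamma$, this proves "only if".

Conversely, suppose $R$ has positive entries and $R\notin\mathcal F$. By separation, there is a symmetric $Y$ with $\operatorname{tr}(YR)<0$ such that $v^\top Yv\ge0$ whenever $v$ has a zero coordinate. By (3), $a^\top Ya<0$. Since the form is nonnegative on a hyperplane, $Y$ has exactly one negative eigenvalue. The set $\{v:v^\top Yv<0\}$ is therefore $O\cup(-O)$ for a convex set $O$ containing $a$.

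The set $O$ meets no coordinate hyperplane, and $a$ has positive coordinates. So $O$ lies in the open positive orthant. It follows that $v^\top Yv\ge0$ for every admissible $v$, and hence $R\notin\mathcal C_\Gamma$.

ii) Every admissible $v$ satisfies $(\sum_iv_i)^2\le(N-1)\sum_iv_i^2$. To see this, assume $\sum_iv_i\ge0$, drop a nonpositive coordinate, and apply the Cauchy–Schwarz inequality. Summing over the factors of $R$ gives $N+N(N-1)\bar\rho\le N(N-1)$, where $\bar\rho$ is the average correlation.

iii) The positive definite matrices with a negative entry form an open set. By i) and diagonal scaling, this set lies in $\mathcal C_\Gamma$. It includes the matrices with a common correlation in $(-1/(N-1),0)$.

Next, let $\mathbf 1$ be the vector of ones and $e_k$ the $k$th unit vector. The matrix

$$\frac1{N-1}\sum_{k=1}^N(\mathbf 1-e_k)(\mathbf 1-e_k)^\top\tag{4}$$

belongs to $\mathcal C_\Gamma$ and has common correlation $(N-2)/(N-1)$. The open segment joining it to an interior point consists of interior points. Proposition 1 ii) now gives both statements. ■

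For $N=2$ the bound is zero, in agreement with the original result. It is $1/2$ for three attributes and $8/9$ for ten.

The cone $\mathcal F$ is known as the set of matrices of factor width at most $N-1$, and the threshold $(N-2)/(N-1)$ for that cone appears in Johnston, Russo and Sikora (2023). Proposition 3 connects it to the negative lattice condition. For $N=3$ this gives a closed form. A correlation matrix has factor width at most two exactly when replacing each off-diagonal $\rho_{ij}$ by $-|\rho_{ij}|$ leaves it positive semidefinite (Boman, Chen, Parekh & Toledo, 2005). So a $3\times3$ correlation matrix with positive entries lies in $\mathcal C_\Gamma$ exactly when

$$\rho_{12}^2+\rho_{13}^2+\rho_{23}^2+2\rho_{12}\rho_{13}\rho_{23}\le1 .$$

### Why Can Complements Produce a Halo?

Thomson (1916) observed that overlapping group factors can imitate a general factor, as they do in (4). A simple rule shows how sampling creates such factors.

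Take the observations and updating used in the simulations of Denrell and Le Mens (2008): uniform observations on $[0,1]$ and $b=1/2$. Each $g_i$ then has mean $1/2$ and variance $1/36$. Fix thresholds $0<\alpha<\beta<1$ and a number $K>1$. Let $H(x)$ be the number of beliefs above $\beta$, and set

$$Q(x)=\begin{cases}K^{-N}&\text{if some }x_i\le\alpha,\\ K^{H(x)-N}&\text{otherwise.}\end{cases}$$

One very poor attribute acts as a veto. Without a veto, each attribute above $\beta$ multiplies the chance of returning by $K$. All pairs are complements, because up to an additive constant

$$\ln Q=\ln K\sum_k1\{x_k>\beta\}\prod_{i\ne k}1\{x_i>\alpha\}.$$

As $K\to\infty$, beliefs accumulate in two kinds of states: those with a veto, and those in which all beliefs lie in $(\alpha,\beta]$. For each $\beta$, choose $\alpha$ so that the first kind has limiting probability $\delta\in(0,1)$. Then let $\beta\to0$.

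In the second kind of state, all beliefs tend to zero. In the first, one randomly chosen belief tends to zero, while the others are independent with densities $g_i$. The common correlation therefore tends to

$$\frac{\frac{N-2}{N-1}-\delta\frac{N-1}{N}}{\frac{10}{9}-\delta\frac{N-1}{N}} .$$

As $\delta\to0$, this approaches nine tenths of the upper bound, or $0.45$ for three attributes. For ten attributes and $\delta=1/2$, it is about $0.66$.

In terms of the diner, a restaurant is abandoned either because everything seemed poor or because one thing seemed awful. In the second case, her other $N-1$ beliefs stay frozen at ordinary levels. The contrast between the two cases moves $N-1$ beliefs together.

## Discussion

With two attributes, the sign of an illusory correlation distinguishes substitutes from complements. With three or more, even a matrix of uniformly positive correlations does not. A halo is therefore not, by itself, evidence that the attributes are substitutes. The restrictions that do hold are quantitative. In the stationary model, an average correlation above $(N-2)/(N-1)$ shows that not all pairs are complements, and a violation of (2) shows that not all pairs are substitutes.

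These results describe what follows from the pattern alone. The rules constructed for Proposition 1 are tailored to the target matrix and can have very small sampling probabilities, so stationarity may be approached slowly. A particular utility function or a fixed lower bound on exploration may imply more. We make no claim about finite horizons, or about which boundary points of $\mathcal C_\Gamma$ are attained.

## Rank Correlations When All Pairs Are Complements

The construction for Proposition 1 uses rare, distant beliefs, to which Pearson's coefficient is sensitive. It is natural to ask whether the reversal survives in ranks.

Let $X,X'$ be independent copies of $\hat X$. Kendall's matrix has entries $\tau_{ij}=E[\operatorname{sgn}(X_i-X_i')\operatorname{sgn}(X_j-X_j')]$. Over all distributions with continuous margins, these matrices form the convex hull of the $ss^\top$ with $s\in\{\pm1\}^N$ (McNeil, Nešlehová & Smith, 2022). Complementarity replaces one generating point, $\mathbf 1\mathbf 1^\top$, by the identity matrix $I$.

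**Proposition 4** *Suppose all pairs are complements, and fix $b$ and the $f_i$, which need not be log-concave. The closure of the set of Kendall matrices produced by conforming rules is*

$$\operatorname{conv}\big(\{I\}\cup\{ss^\top:s\in\{\pm1\}^N\text{ nonconstant}\}\big).\tag{5}$$

*The same holds for regular rules. In particular, the average pairwise $\tau_{ij}$ is at most $\max\{0,(N-4)/N\}$. For $N\ge5$, all pairwise $\tau_{ij}$ can simultaneously be made arbitrarily close to $(N-4)/N$.*

**Proof.** Kendall's matrix equals $E[M(\mu)]$, with $\mu$ as in Claim 1. The mixed differences of $\ln\mu$ are nonpositive. Summing them as in (7) below gives $\mu(\mathbf 1)\mu(-\mathbf 1)\le\mu(\sigma)\mu(-\sigma)$ for every $\sigma$. By symmetry, $\mu$ is smallest at $\pm\mathbf 1$. It is thus a mixture of the uniform law, for which $M=I$, and a law on nonconstant vectors. Hence Kendall's matrix lies in (5).

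Conversely, consider a point $\lambda_0I+\sum_s\lambda_sss^\top$ of (5). By approximation we may assume $0<\lambda_0<1$. Choose a fine partition $\lambda_0=t_0<t_1<\dots<t_m=1$. Label its intervals with nonconstant sign vectors $s_1,\dots,s_m$, so that the intervals labeled $s$ have total length $\lambda_s$.

Place probability $\omega_0=\sqrt{t_0}$ at $y_0=0$, and probability $\omega_l=\sqrt{t_l}-\sqrt{t_{l-1}}$ at $y_l=l\,s_l$. Two independent draws have distinct indices with maximum $l$ with probability $t_l-t_{l-1}-\omega_l^2$. In that case their difference has sign vector $\pm s_l$. For $i\ne j$, the expected product of signs is therefore

$$\sum_s\lambda_ss_is_j-\sum_{l\ge1}\omega_l^2s_{l,i}s_{l,j}.$$

The last sum is at most $\max_{l\ge1}\omega_l$ in absolute value, and this tends to zero as the partition is refined. Claims 3 and 5 i) give regular rules whose rank correlations are arbitrarily close to these values.

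Finally, for nonconstant $s$, the average off-diagonal entry of $ss^\top$ is at most

$$\frac{(N-2)^2-N}{N(N-1)}=\frac{N-4}{N}.$$

Averaging over the $N$ vectors with a single negative sign makes every off-diagonal entry equal to this value. ■

## Appendix: Folding and the Construction of Rules

**Definition 1** A *grid* is a product of finite subsets of $\mathbb R$. A distribution $p$ on a grid *fits* $\Gamma$ if it is positive and $\ln(1/p)$ meets the conditions that $\Gamma$ imposes on $\ln Q$. A distribution $\mu$ on $\{\pm1\}^S$ is *symmetric* if $\mu(\sigma)=\mu(-\sigma)$ for all $\sigma$.

### From Rules to Factors

**Claim 1** *Let $Q$ conform to $\Gamma$, and let $X,X'$ be independent with density (1). Given their coordinatewise minimum and maximum, the law $\mu$ of $\operatorname{sgn}(X-X')$ is almost surely symmetric and fits $\Gamma$.*

**Proof.** Ties have probability zero. Let $x^\sigma$ have the maximum in coordinate $i$ if $\sigma_i=1$, and the minimum otherwise. Then $\mu(\sigma)\propto h(x^\sigma)h(x^{-\sigma})$. The factors $g_i$ contribute the same amount for every $\sigma$, so

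$$\ln(1/\mu(\sigma))=\ln Q(x^\sigma)+\ln Q(x^{-\sigma})+\text{constant}.$$

This expression is symmetric. Reversing both coordinates leaves a mixed difference unchanged, so $\Delta_{ij}\ln(1/\mu)$ is a sum of two terms of the form $\Delta_{ij}\ln Q$. ■

The passage from $h$ to $\mu$ is called folding, and the next proof iterates it, following Gandolfi (2018). When $\ln\mu$ has only pairwise terms, the conclusion can also be read from the random-cluster representation of the Ising model (see Aizenman, 2025, Section 7). Here interactions of any order are allowed.

**Claim 2** *If $\mu$ is a symmetric distribution on $\{\pm1\}^S$ that fits $\Gamma$, then $M(\mu)$, padded with zeros, lies in $\mathcal C_\Gamma$.*

**Proof.** We use induction on $|S|$. The case $|S|=1$ holds because a single sign is linked.

Draw $\sigma,\sigma'$ independently from $\mu$ and put $w=(\sigma-\sigma')/2$. By symmetry, $M(\mu)=2E[ww^\top]$. Condition on the set $T$ of coordinates where $\sigma$ and $\sigma'$ differ, and on their common values $\xi$ outside $T$. Then $w$ vanishes outside $T$. On $T$, its law is proportional to $\mu(\zeta,\xi)\mu(-\zeta,\xi)$, for $\zeta\in\{\pm1\}^T$. As in Claim 1, this law is symmetric and fits $\Gamma$.

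By induction, the terms with $T\ne S$ contribute an element of $\mathcal C_\Gamma$. The event $T=S$ has probability $\sum_\sigma\mu(\sigma)^2$, and on it $w$ has law proportional to $\mu^2$.

Let $\mu_k$ be the distribution proportional to $\mu^{2^k}$, and put $c_k=2\sum_\sigma\mu_k(\sigma)^2$. Symmetry gives $\max\mu_k\le1/2$, so $c_k\le1$. Each $\mu_k$ is symmetric and fits $\Gamma$, so the preceding argument gives $M(\mu_k)-c_kM(\mu_{k+1})\in\mathcal C_\Gamma$. Consequently,

$$M(\mu)-c_0c_1\cdots c_{k-1}M(\mu_k)\in\mathcal C_\Gamma\qquad\text{for all }k.\tag{6}$$

As $k\to\infty$, $\mu_k$ tends to the uniform law on the maximizers of $\mu$. If there are at least four maximizers, then $\lim c_k\le1/2$. The product in (6) then tends to zero, and $M(\mu)\in\mathcal C_\Gamma$.

Otherwise the only maximizers are some $s$ and $-s$, and (6) gives $M(\mu)-c\,ss^\top\in\mathcal C_\Gamma$ for some $c\ge0$. It remains to show that $s$ is linked.

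Suppose not. Then $S$ splits into nonempty sets $U$ and $W$ with no agreeing pair between them. For $T\subseteq S$, let $F(T)$ be the value of $\ln\mu$ at the vector obtained from $s$ by reversing the signs in $T$. Order $U$ and $W$, and let $U_q$ and $W_r$ be their initial segments. Then

$$\begin{aligned}F(S)-F(U)-F(W)+F(\emptyset)=\sum_{q,r}\big[&F(U_q\cup W_r)-F(U_{q-1}\cup W_r)\\&-F(U_q\cup W_{r-1})+F(U_{q-1}\cup W_{r-1})\big].\end{aligned}\tag{7}$$

Each bracket has the form $s_is_j\Delta_{ij}\ln\mu$ with $i\in U$ and $j\in W$. It is nonpositive because the pair does not agree with $s$. Symmetry gives $F(S)=F(\emptyset)$ and $F(W)=F(U)$, so $F(U)\ge F(\emptyset)$. This produces a third maximizer, a contradiction. ■

### From Factors to Rules

**Claim 3** *Let $y_0=0$, and let $y_1,\dots,y_m$ have linked sign vectors $s_1,\dots,s_m\in\{\pm1\}^N$. Suppose $|y_{l,i}|$ is strictly increasing in $l$ for each $i$. For each positive probability vector $\omega=(\omega_0,\dots,\omega_m)$, there are distributions $p_{n,\omega}$ on the grid $A=\prod_i\{y_{0,i},\dots,y_{m,i}\}$ that fit $\Gamma$, are continuous in $\omega$, and converge as $n\to\infty$, uniformly in $\omega$, to the law with mass $\omega_l$ at $y_l$.*

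**Proof.** Let $A_l=\prod_i\{y_{0,i},\dots,y_{l,i}\}$. We construct functions $P_l$ on $\mathbb R^N$ that meet the conditions imposed on $\ln Q$, vanish at $y_0,\dots,y_l$, and are positive on the rest of $A_l$.

Start with $P_0=0$. Given $P_{l-1}$, put $z_i(x)=1\{s_{l,i}x_i\ge|y_{l,i}|\}$ and

$$P_l=P_{l-1}-P_{l-1}(y_l)\,z_1+c\sum_{\{i,j\}\text{ agreeing with }s_l}(z_i-z_j)^2,\qquad c>0.$$

The middle term has zero mixed differences. The mixed difference of $(z_i-z_j)^2$ in the pair $\{i,j\}$ is zero or has the sign of $-s_{l,i}s_{l,j}$, which is allowed for an agreeing pair. Its other mixed differences vanish. So $P_l$ meets the conditions.

On $A_l$, we have $z_i(x)=1$ exactly when $x_i=y_{l,i}$. There are three cases.

- If all $z_i$ are 0, then $x\in A_{l-1}$ and $P_l(x)=P_{l-1}(x)$.
- If all $z_i$ are 1, then $x=y_l$ and $P_l(x)=0$.
- Otherwise the last sum is at least 1, because $s_l$ is linked. A large enough $c$ makes $P_l$ positive at all these finitely many points.

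This completes the construction. For $x\in A$, let $l(x)$ be the unique index with $x_1=y_{l(x),1}$, and set

$$p_{n,\omega}(x)\propto\omega_{l(x)}e^{-nP_m(x)}.$$

The first factor depends on one coordinate only, so $p_{n,\omega}$ fits $\Gamma$. The unnormalized weight is $\omega_l$ at $y_l$, and it tends to zero uniformly at the other points. ■

We still need an *increasing* rule that produces such a distribution from the given observations. For this we use a region where the densities $g_i$ rise steeply.

**Claim 4** *Let $f_i$ be log-concave and let $\theta>0$. After an increasing affine change of the belief scale, $g_i$ is positive on $(0,1]$ and $e^{-\theta x}g_i(x)$ is nondecreasing on $(-\infty,1]$.*

**Proof.** Log-concave densities are bounded, and log-concavity is preserved by convolution and by nondegenerate weak limits (see Saumard & Wellner, 2014). So $g_i$ is log-concave. Take it to be positive on an interval $(a,a')$ and zero elsewhere. The left derivative $\psi$ of $\ln g_i$ is nonincreasing on that interval.

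It suffices to find $x_0\in(a,a')$ and $\ell>0$ with $x_0-\ell\ge a$ and $\ell\psi(x_0)\ge\theta$, and then to map $(x_0-\ell,x_0]$ onto $(0,1]$.

If $a=-\infty$, integrability gives a point with $\psi(x_0)>0$, and any large $\ell$ will do.

Otherwise, translate so that $a=0$. Then the support of $f_i$ also starts at zero. For every positive integer $r$, the distribution function $G_i$ of $g_i$ satisfies

$$G_i(x)\le\prod_{k<r}\Pr\big(b(1-b)^k\xi_k\le x\big)=O(x^r)\qquad\text{as }x\downarrow0,$$

because $f_i$ is bounded. If $x\psi(x)<\theta$ held throughout $(0,a')$, then $g_i(x)/x^\theta$ would be nonincreasing. Near zero, $G_i(x)$ would then be at least a positive multiple of $x^{\theta+1}$, contradicting the last display. So some $x_0$ has $x_0\psi(x_0)\ge\theta$, and we take $\ell=x_0$. ■

**Claim 5** *Let $\mathcal P$ be a compact set of distributions that fit $\Gamma$ on a grid $A\subset\mathbb R^N$, and let $\eta>0$.*

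*i) For each $p\in\mathcal P$, some regular conforming rule has every $\tau_{ij}$, $i\ne j$, within $\eta$ of $E[\operatorname{sgn}(Y_i-Y_i')\operatorname{sgn}(Y_j-Y_j')]$, where $Y,Y'$ are independent with law $p$.*

*ii) If the $f_i$ are log-concave, there are regular conforming rules $Q_p$ and one positive diagonal matrix $D_0$ such that $D_0\operatorname{Cov}_{Q_p}(\hat X)D_0$ is continuous in $p$ and within $\eta$ of $\operatorname{Cov}(p)$ for all $p\in\mathcal P$.*

**Proof.** We first construct step functions and then smooth them.

*The step rule.* Let $K=1/\min p(a)$, with the minimum taken over $p\in\mathcal P$ and $a\in A$. Let $a_{i1}<\dots<a_{ir}$ be the grid values on axis $i$, where $r$ may depend on $i$. Partition that axis into consecutive intervals $I_{i1},\dots,I_{ir}$, possibly followed by a last interval $I_{i*}$. We require the masses $\gamma_{ik}=\int_{I_{ik}}g_i$ to satisfy

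$$\gamma_{i1}>0,\qquad\gamma_{ik}\ge K\gamma_{i,k-1}\quad(2\le k\le r).\tag{8}$$

On $I_{ik}$, put $\pi_i=a_{ik}$ and $q_i=\gamma_{ik}$. On $I_{i*}$, put $\pi_i=a_{ir}$ and $q_i=L$, where $L\ge1$. With $\pi(x)=(\pi_1(x_1),\dots,\pi_N(x_N))$, define

$$Q_p(x)=\frac{q_1(x_1)\cdots q_N(x_N)}{KL^N\,p(\pi(x))}.$$

This function is at most 1 and is bounded away from zero, uniformly in $p$. It is also nondecreasing. Passing from $I_{i,k-1}$ to $I_{ik}$ multiplies $q_i$ by at least $K$ and $p(\pi(x))$ by at most $K$. Passing into $I_{i*}$ leaves $\pi$ unchanged and does not lower $q_i$.

The rule conforms to $\Gamma$ because $p$ fits $\Gamma$, the $\pi_i$ are nondecreasing, and each $q_i$ depends on one coordinate. By (1),

$$h(x)\propto p(\pi(x))\prod_i\frac{g_i(x_i)}{q_i(x_i)}.\tag{9}$$

The right side integrates to exactly $p(a_{1k_1},\dots,a_{Nk_N})$ over the box $\prod_iI_{ik_i}$. Within each box, the coordinates are independent.

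*Part i).* Since $g_i$ has no atoms, we can satisfy (8) with no last interval. Then $\pi(\hat X)$ has law exactly $p$. Condition on the boxes containing two independent copies of $\hat X$. The signs of their coordinate differences are independent. Each sign is determined if the two intervals differ, and has mean zero if they coincide. So $\tau_{ij}$ equals the required expectation.

*Part ii).* Changes of scale can be absorbed into $D_0$ and $\eta$. We may therefore assume that $A\subset(0,1)^N$ and that each $g_i$ is as in Claim 4, with $\theta$ as large as we wish. Take

$$I_{i1}=(-\infty,a_{i1}],\qquad I_{ik}=(a_{i,k-1},a_{ik}],\qquad I_{i*}=(a_{ir},\infty).$$

Let $d$ be the smallest gap between grid values on any axis. Claim 4 gives $G_i(a_{i,k-1})\le e^{-\theta d}G_i(a_{ik})$. Hence $\gamma_{ik}\ge(e^{\theta d}-1)\gamma_{i,k-1}$, and (8) holds for large $\theta$.

Within $I_{ik}$, the distance $t=a_{ik}-x_i$ has a density equal to $e^{-\theta t}$ times a nonincreasing function. It is therefore stochastically smaller than an exponential variable of rate $\theta$, and its second moment is at most $2/\theta^2$. So, conditional on avoiding all last intervals, $\pi(\hat X)$ has law $p$ and $E|\hat X-\pi(\hat X)|^2\le2N/\theta^2$.

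For fixed $\theta$, the remaining boxes contribute $O(1/L)$ to the mass and to the second moments of the right side of (9). Choosing first $\theta$ and then $L$ large brings the covariance within $\eta/2$ of $\operatorname{Cov}(p)$, uniformly on $\mathcal P$.

*Smoothing.* Let $\Lambda(x)=1/(1+e^{-x})$. Put $\epsilon_{ij}=1$ for complements, $-1$ for substitutes, and $0$ otherwise. The function

$$J(x)=N\sum_i\Lambda(x_i)+\sum_{i<j}\epsilon_{ij}\Lambda(x_i)\Lambda(x_j)-2N^2$$

is bounded and at most $-N^2/2$. Its first derivatives are positive, and its cross derivatives have the signs $\epsilon_{ij}$.

Replace $\ln Q_p(x)$ by $E[\ln Q_p(x+\kappa Z)]+\kappa J(x)$, where $Z$ is a standard normal vector and $\kappa>0$. Averaging translates preserves monotonicity and the conditions on mixed differences. The new rule is therefore conforming and regular.

As $\kappa\to0$, its logarithm converges boundedly to $\ln Q_p$ at every point off the box boundaries, uniformly in $p$. By dominated convergence, the stationary laws converge in total variation and in their first two moments, again uniformly in $p$. A small $\kappa$ thus gives the required accuracy in both parts. Continuity in $p$ also follows by dominated convergence. ■
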